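# A Sharp Dennis–Moré Theorem for a Safeguarded Nonsmooth Trust-Region Method at Any Known Łojasiewicz Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** In [R. J. Baraldi and D. P. Kouri, *Computational Optimization and Applications* 90 (2025)], a trust-region method for the sum of a smooth and a convex function on a Hilbert space is shown to be Q-superlinear. The iterates are assumed to converge, and the model Hessians must be bounded, uniformly positive definite and satisfy the Dennis–Moré condition. In this paper, we add safeguards to the method. We then replace convergence, boundedness and definiteness by a Łojasiewicz inequality along the iterates, with any known exponent $1-1/p$, $p\ge2$. If the solver tolerance and the model gradient error along every trial step $s_k$ are $o(\|s_k\|^{p-1})$, then the iterates converge Q-superlinearly to a possibly nonisolated stationary point. If both are $O(\|s_k\|^\nu)$ with $\nu>p-1$, then the Q-order is at least $\nu/(p-1)$. The threshold and the order are sharp, and the unmodified method can be merely linear even for $p=2$. Assuming Lipschitz derivatives, we verify the error condition for Taylor models of degree greater than $p-1$ and, when $p=2$, for the Powell-symmetric-Broyden update with compact initial error.

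**Keywords** Nonsmooth Optimization · Trust Regions · Dennis–Moré Condition · Łojasiewicz Inequality · Quasi-Newton Methods

**Mathematics Subject Classification (2020)** 49M15 · 65K05 · 90C30 · 90C53

## 1 Introduction

In [5], Baraldi and Kouri introduced an inexact trust-region method for the problem

$$\min_{x\in X}\;F(x):=f(x)+\phi(x),\tag{1}$$

where $X$ is a real Hilbert space, $f$ is smooth and possibly nonconvex, and $\phi$ is proper, closed and convex. They studied its local behavior in [6,7]. The superlinear convergence result [7, Th. 3 & 4] assumes exact gradients and iterates $x_k$ that converge to a stationary point $\bar x$. It also requires the model Hessians $B_k$ to satisfy

$$\mu\|s\|^2\le\langle B_ks,s\rangle\quad\forall\,s\in X\qquad\text{and}\qquad\sup_k\|B_k\|<\infty\tag{2}$$

for some $\mu>0$ and all large $k$, together with the Dennis–Moré condition [11] along the trial steps $s_k$,

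$$\|(B_k-\nabla^2f(\bar x))s_k\|=o(\|s_k\|).\tag{3}$$

Condition (2) is restrictive. For example, exact Hessians violate it in the matrix completion problem of [7, Sect. 6] and in logistic regression with linearly dependent features.

Other Dennis–Moré theorems for (1) make comparable assumptions. The results [25, Th. 5.10] and [2, Th. 5.13] concern strong local minimizers, and [19] uses uniformly invertible Newton matrices. Themelis and Patrinos [24] permit nonisolated solutions of fixed-point problems for nonexpansive maps. They assume that the residual is differentiable at the limit and that the steps are bounded by a multiple of the residual.

More is known when the model Hessian is accurate in every direction. Regularized proximal Newton methods are superlinear under Lipschitzian or Hölderian error bounds [14,16,17,26]. They are also superlinear under a Polyak–Łojasiewicz inequality when the regularization tends to zero [3]. For a Łojasiewicz exponent $\theta<2/3$, Qian and Pan [22] obtain the Q-order $2/(3\theta)$ with cubic regularization. For $\phi\equiv0$ and $\theta=1/2$, Rebjock and Boumal [23] prove that the trust-region Newton method with truncated conjugate gradients is superlinear. Their observation that the solver must stop before it follows a spurious flat direction motivates our work. Condition (3), however, gives no information about the model at the intermediate iterates of a solver.

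We consider the subproblem

$$\min_{x\in X}\;\{m_k(x):=f_k(x)+\phi(x)\}\qquad\text{subject to}\qquad\|x-x_k\|\le\Delta_k,\tag{4}$$

and measure the accuracy of the smooth model $f_k$ only along the trial step. For a Łojasiewicz exponent $\theta=1-1/p$ with $p\ge2$, our Dennis–Moré condition is

$$e_k:=\max_{0\le t\le1}\|\nabla f(x_k+ts_k)-\nabla f_k(x_k+ts_k)\|=o(\|s_k\|^{p-1}).\tag{5}$$

For $p=2$, this reduces to (3) in the setting of [7].

Our subproblem solver stops when the model promises more decrease than an estimated Łojasiewicz inequality allows. If the next gradient confirms the model, the next iteration reuses that model and tries the promised step. We also prevent the radius from growing after short steps. For this method, with a suitable solver tolerance and a Łojasiewicz inequality along the iterates, we establish three results.

1. Condition (5) implies Q-superlinear convergence to a stationary point, and $e_k=O(\|s_k\|^\nu)$ with $\nu>p-1$ implies the Q-order $\nu/(p-1)$ (Theorem 1). Neither bound in (2) is needed, and $\phi$ needs no structure beyond convexity. The limit need not be isolated or a local minimizer.
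2. Taylor models of degree $\nu>p-1$ attain this order if the $\nu$-th derivative of $f$ is Lipschitz (Theorem 2). For Newton models and $\theta\in[1/2,2/3)$, the order is $2(1-\theta)/\theta$, which exceeds $2/(3\theta)$.
3. If $p=2$ and $\nabla^2f$ is Lipschitz, the Powell-symmetric-Broyden (PSB) update is Q-superlinear with one exact gradient per iteration (Theorem 3). The initial Hessian error must be compact, which is automatic in finite dimensions.

The exponent is an input to the method, but the Łojasiewicz constant is not. Condition (5) concerns all iterations, including those that reuse a model. Our rates count trust-region iterations. The inner loop is finite, but we do not cap its length.

The paper proceeds as follows. Section 2 fixes the notation and assumptions. Section 3 states the algorithm, and Section 4 proves the convergence results. Section 5 constructs the subproblem solver. Section 6 gives the sharpness examples and an application.

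## 2 Notation and Problem Assumptions

We identify $X$ with its dual and write $\mathrm{Prox}_{t\phi}(x)$ for the minimizer of $\phi(\cdot)+\frac1{2t}\|\cdot-x\|^2$. Our assumptions on the data are those of [7].

**Assumption 1 (Problem Data)** *The function $\phi:X\to(-\infty,+\infty]$ is proper, closed and convex. The function $f:X\to\mathbb R$ has an $L$-Lipschitz Fréchet gradient on an open set $U\supseteq\operatorname{dom}\phi$. The sum $F$ is bounded below.*

We set $\partial F:=\nabla f+\partial\phi$ and call $x$ stationary if $0\in\partial F(x)$. For $x\in\operatorname{dom}\phi$, $g\in X$ and $t>0$, define

$$\begin{aligned}Q(x,g;y)&:=\langle g,y-x\rangle+\phi(y)-\phi(x),&\quad H(x,g)&:=\|x-\mathrm{Prox}_\phi(x-g)\|,\\ D(x,g,t)&:=\max_{y\in X}\{-Q(x,g;y)-\tfrac1{2t}\|y-x\|^2\},&\quad\chi(x,g)&:=\sqrt{2D(x,g,1)}.\end{aligned}\tag{6}$$

Here, $H$ is the stationarity measure of [7] with unit step length, and $\chi$ is the measure used in [13]. Both equal $\|g\|$ when $\phi\equiv0$. The point $x$ is stationary exactly when $H(x,\nabla f(x))=0$.

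**Proposition 1 (Properties of $\chi$)** *Let $x\in\operatorname{dom}\phi$, $g,w\in X$, $t>0$ and $y_t:=\mathrm{Prox}_{t\phi}(x-tg)$.*

a: *$H(x,g)\le\chi(x,g)$, and $H(x,g)=0$ implies $\chi(x,g)=0$.*

b: *$|\chi(x,g+w)-\chi(x,g)|\le\|w\|$.*

c: *$\min\{1,t\}\chi(x,g)^2\le2D(x,g,t)\le\max\{1,t\}\chi(x,g)^2$.*

d: *$-Q(x,g;y_t)\ge\max\{\|y_t-x\|^2/t,\;D(x,g,t)\}$.*

*Proof* The maximum in (6) is attained at $y_t$, and strong concavity gives

$$-Q(x,g;y)-\tfrac1{2t}\|y-x\|^2\le D(x,g,t)-\tfrac1{2t}\|y-y_t\|^2\qquad\forall\,y\in X.\tag{7}$$

Taking $y=x$ shows that $D(x,g,t)\ge\frac1{2t}\|y_t-x\|^2$. Parts a and d then follow from the identity $-Q(x,g;y_t)=D(x,g,t)+\frac1{2t}\|y_t-x\|^2$.

With $\chi=\chi(x,g)$, part a and (7) yield

$$-Q(x,g+w;y)-\tfrac12\|y-x\|^2\le\tfrac12\chi^2-\tfrac12\|y-y_1\|^2+\|w\|(\|y-y_1\|+\chi)\le\tfrac12(\chi+\|w\|)^2.$$

Maximizing over $y$ and exchanging the two gradients proves part b.

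Finally, $D$ is nondecreasing in $t$. For $t<t'$, replacing $y$ by $x+(t/t')(y-x)$ and using the convexity of $\phi$ gives $D(x,g,t)\ge(t/t')D(x,g,t')$. This proves part c. □

Throughout, we fix $p\ge2$ and $\theta:=1-1/p$. We say that $F$ has *Łojasiewicz exponent $\theta$* at $\bar x\in\operatorname{dom}\phi$ if there exist $\bar\kappa,\bar r>0$ such that

$$F(x)-F(\bar x)\le\bar\kappa\operatorname{dist}(0,\partial F(x))^{1/\theta}\quad\text{whenever}\quad\|x-\bar x\|<\bar r,\;\;F(x)<F(\bar x)+\bar r.\tag{8}$$

The case $p=2$ is the local Polyak–Łojasiewicz inequality. If $X$ is finite dimensional and $F$ is semialgebraic, then (8) holds at each stationary point for some $p$ [4].

To treat small and large quantities together, we define the increasing functions

$$\Phi(t):=\max\{t^2,t^{1/\theta}\}\qquad\text{and}\qquad\Psi(u):=\max\{u^{1/2},u^{1/p}\}.\tag{9}$$

For $t,u>0$ and $K\ge1$, they satisfy

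$$\begin{gathered}\Phi^{-1}(u)=\min\{u^{1/2},u^\theta\}=\frac u{\Psi(u)},\qquad\Phi^{-1}(u/K)\ge\frac{\Phi^{-1}(u)}K,\\ \Phi(2t)\le4\Phi(t),\qquad\Psi(2u)\le2\Psi(u).\end{gathered}\tag{10}$$

The letter $C$ denotes positive constants that may depend on the run of the algorithm, but not on $k$.

## 3 Trust-Region Algorithm

A model is a differentiable function $f_k:X\to\mathbb R$ whose gradient is Lipschitz on bounded sets. Let $b_k$ be one plus the Lipschitz modulus of $\nabla f_k$ on the trust region, and set $g_k:=\nabla f_k(x_k)$. The main example is

$$f_k(x)=\tfrac12\langle B_k(x-x_k),x-x_k\rangle+\langle g_k,x-x_k\rangle,\tag{11}$$

where $B_k$ is a bounded self-adjoint operator and $b_k=1+\|B_k\|$. Additive constants in $f_k$ play no role. Given a trial iterate $x_k^+=x_k+s_k$, we write

$$h_k:=H(x_k,g_k),\qquad\chi_k:=\chi(x_k,g_k),\qquad\chi_k^+:=\chi(x_k^+,\nabla f_k(x_k^+)),$$

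$$\mathrm{ared}_k:=F(x_k)-F(x_k^+),\qquad\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+).$$

The algorithm computes an approximation $\mathrm{cred}_k$ of $\mathrm{ared}_k$ and the ratio $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$. Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, where $\eta_1\in(0,1)$ is fixed.

**Assumption 2 (Inexact Objective Function)** *There is a sequence $\omega_k\to0$ such that $|\mathrm{ared}_k-\mathrm{cred}_k|\le\omega_k\mathrm{pred}_k$ for all $k$.*

**Assumption 3 (Inexact Gradient)** *There exists $\kappa_{\rm grad}\ge0$ such that $\|g_k-\nabla f(x_k)\|\le\kappa_{\rm grad}\min\{h_k,\Delta_k\}$ for all $k$.*

Both follow from the corresponding assumptions in [7]. By Assumption 2,

$$\mathrm{ared}_k\ge\tfrac12\eta_1\mathrm{pred}_k\qquad\text{for all large successful }k.\tag{12}$$

As in [8], we tie the solver tolerance to the step length. We fix a nondecreasing function $\tau:(0,\infty)\to(0,\infty)$ with $\tau(r)=o(r^{p-1})$ as $r\to0$. The solver also receives an estimate $K_k\ge1$ of the Łojasiewicz constant.

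**Assumption 4 (Subproblem Solver)** *There exists $c\in(0,\frac18]$, independent of $k$, such that the solver returns $x_k^+\in\operatorname{dom}\phi$ with*

$$\|s_k\|\le\Delta_k,\qquad\mathrm{pred}_k\ge c\chi_k\min\{\chi_k/b_k,\Delta_k\},\qquad c\|s_k\|\le K_k\Psi(\mathrm{pred}_k),\tag{13}$$

*and reports one of the following exits:*

- *(E1) $\|s_k\|=\Delta_k$;*
- *(E2) $\chi_k^+\le\tau(\|s_k\|)$;*
- *(E3) $\mathrm{pred}_k>K_k\Phi(\chi_k)$;*
- *(E4) $\chi_k^+>\tau(\|s_k\|)$, and the solver also returns a point $z_k$ with $\|z_k-x_k\|\le\Delta_k$,*

$$\delta_k:=m_k(x_k^+)-m_k(z_k)>K_k\Phi(\chi_k^+)\qquad\textit{and}\qquad c\|z_k-x_k^+\|\le K_k\Psi(\delta_k).\tag{14}$$

Section 5 shows that Assumption 4 can be met for every model. Exit (E4) indicates that either the model is inaccurate or $K_k$ is too small. To separate these cases after a successful iteration, we test whether

$$w_k:=g_{k+1}-\nabla f_k(x_k^+)\qquad\text{satisfies}\qquad\|w_k\|\le\min\left\{\chi_k^+,\frac{\delta_k}{2\|z_k-x_k^+\|}\right\}.\tag{15}$$

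If the test fails, the model residual $\chi_k^+$ is already within a constant factor of the model error. If it holds, we try $z_k$ next. Estimating a growth constant by doubling is familiar from first-order methods [18], and a pair of inner iterates is used as a certificate of nonconvexity in [10].

---

**Algorithm 1** Safeguarded Nonsmooth Trust-Region Algorithm

**Require:** $x_0\in\operatorname{dom}\phi$, $\Delta_0>0$, $K_0\ge1$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.

For $k=0,1,2,\ldots$:

1. **Gradient Approximation:** Compute $g_k$ satisfying Assumption 3. Stop if $h_k=0$.
2. **Model and Step:**
   - *Continuation iteration.* If iteration $k-1$ called the solver, reported (E4), was successful and satisfies (15), set $f_k:=f_{k-1}+\langle w_{k-1},\cdot\rangle$ and $x_k^+:=z_{k-1}$.
   - *Regular iteration.* Otherwise, choose any model with $\nabla f_k(x_k)=g_k$ and call a solver that satisfies Assumption 4.
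3. **Acceptance:** Compute $\rho_k$. Set $x_{k+1}:=x_k^+$ if $\rho_k\ge\eta_1$, and $x_{k+1}:=x_k$ otherwise.
4. **Estimate Update:** Set $K_{k+1}:=2K_k$ if $\rho_k\ge\eta_1$ and $\mathrm{pred}_k\ge\frac18K_k\Phi(\chi_k)$. Otherwise, set $K_{k+1}:=K_k$.
5. **Radius Update:** Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k\ge\eta_2,\end{cases}\qquad\text{with}\quad\Delta_{k+1}\le\max\{\Delta_k,\gamma_3\|s_k\|\}.$$

---

A continuation iteration does not call the solver, so its successor is regular. If the algorithm stops, then $x_k$ is stationary by Assumption 3. We therefore assume from now on that $h_k>0$ for all $k$.

**Lemma 1** *Under Assumption 4, every iteration satisfies*

$$\|s_k\|\le\frac2{\gamma_2}\Delta_k,\qquad\mathrm{pred}_k\ge c\chi_k\min\{\chi_k/b_k,\Delta_k\},\qquad c\|s_k\|\le2K_k\Psi(\mathrm{pred}_k).\tag{16}$$

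*Every continuation iteration also satisfies*

$$\mathrm{pred}_k>\tfrac18K_{k-1}\Phi(\chi_k).\tag{17}$$

*Proof* Regular iterations are covered by (13). Let $k$ be a continuation iteration. By (15) and Proposition 1b,

$$\mathrm{pred}_k=\delta_{k-1}-\langle w_{k-1},s_k\rangle\ge\tfrac12\delta_{k-1}\qquad\text{and}\qquad\chi_k\le2\chi_{k-1}^+.$$

Together with (10) and (14), these bounds give (17) and the third inequality in (16). The second follows from (17) because $K_{k-1}\Phi(\chi_k)\ge\chi_k^2$. Finally, $x_k$ and $z_{k-1}$ both lie in the previous trust region, so $\|s_k\|\le2\Delta_{k-1}\le2\Delta_k/\gamma_2$. □

In particular, $\mathrm{pred}_k>0$ and $s_k\ne0$. Since $\chi_k\ge h_k$, the steps satisfy [7, Eq. (8)] for the models (11). With those models and the accuracy requirements of [7], Algorithm 1 is therefore an instance of [7, Alg. 1]. The global convergence theory in [7] then applies for every choice of $p$.

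## 4 Convergence Analysis

Assumptions 1–4 are in force throughout this section. By (12), the values $F(x_k)$ are eventually nonincreasing. They converge to a finite limit $F_\infty$, and $\mathrm{pred}_k$ is summable over the successful iterations.

Every strong cluster point $\bar x$ of $\{x_k\}$ lies in $\operatorname{dom}\phi$ and satisfies $F(\bar x)\le F_\infty$. Indeed, $f$ is bounded on bounded subsets of $\operatorname{dom}\phi$, so $\phi(x_k)$ is bounded above along a convergent subsequence. Both claims then follow from the lower semicontinuity of $\phi$ and the continuity of $f$ on $U$.

**Assumption 5 (Łojasiewicz Inequality along the Iterates)** *There exists $\kappa>0$ such that*

$$u_k:=F(x_k)-F_\infty\le\kappa\Phi(\chi_k)\qquad\textit{for all large }k.\tag{18}$$

Most of the analysis uses only the weaker condition

$$\mathrm{pred}_k\le C\Phi(\chi_k)\qquad\text{for all large successful }k.\tag{19}$$

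The next result shows that (19) covers both degenerate problems and the setting of [7].

**Proposition 2**

1. *Assumption 5 holds if $\{x_k\}$ is relatively compact and $F$ has Łojasiewicz exponent $\theta$ at each stationary cluster point.*
2. *Assumption 5 implies (19).*
3. *For the models (11), the first inequality in (2) implies (19).*

*Proof* Suppose the first claim fails. Then $u_k/\Phi(\chi_k)\to\infty$ and $x_k\to\bar x$ along a subsequence, to which we restrict attention. Since $u_k\to0$, we have $h_k\le\chi_k\to0$. By Assumption 3 and continuity, $\bar x$ is stationary.

Set $\hat x_k:=\mathrm{Prox}_\phi(x_k-g_k)$. Then $\hat x_k\to\bar x$ and

$$\xi_k:=x_k-\hat x_k-g_k+\nabla f(\hat x_k)\in\partial F(\hat x_k),\qquad\|\xi_k\|\le(1+\kappa_{\rm grad}+L)\chi_k.$$

The convexity of $\phi$ and the smoothness of $f$ give

$$F(\hat x_k)\le F(\bar x)+\|\xi_k\|\|\hat x_k-\bar x\|+\tfrac L2\|\hat x_k-\bar x\|^2.$$

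Hence, (8) applies at $\hat x_k$ for large $k$ and yields $F(\hat x_k)-F(\bar x)\le C\chi_k^{1/\theta}$. In addition,

$$F(x_k)-F(\hat x_k)\le-Q(x_k,g_k;\hat x_k)+(\kappa_{\rm grad}+\tfrac L2)h_k^2\le C\chi_k^2,$$

because $-Q(x_k,g_k;\hat x_k)=\frac12(\chi_k^2+h_k^2)$. Thus, $u_k\le F(x_k)-F(\bar x)\le C\Phi(\chi_k)$, a contradiction.

The second claim follows from (12) and $\mathrm{ared}_k=u_k-u_{k+1}\le u_k$ for large successful $k$. For the third, Proposition 1c gives

$$\mathrm{pred}_k\le D(x_k,g_k,1/\mu)\le\tfrac12\max\{1,1/\mu\}\chi_k^2.\qquad\square$$

**Lemma 2** *Suppose (19) holds.*

1. *The sequence $\{K_k\}$ is eventually equal to a constant $K$, and $s_k\to0$.*
2. *We have $\|s_k\|^p\le C\,\mathrm{pred}_k$ for all large $k$, and $\|s_k\|^{p-1}\le C\chi_k$ for all large successful $k$.*
3. *If $e_k\|s_k\|/\mathrm{pred}_k\to0$ along an infinite index set $\mathcal N$, then $\rho_k\to1$ along $\mathcal N$, and $\mathcal N$ contains only finitely many continuation iterations.*

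*Proof* For large $k$, (19) permits a doubling only if $K_k\le8C$. Hence, $K_k$ is eventually constant. By (16) and the summability of $\mathrm{pred}_k$, the successful steps tend to zero. This proves the first claim if only finitely many iterations are unsuccessful.

Otherwise, fix $\epsilon>0$. The radius update gives $\Delta_{k+1}\le\max\{\Delta_k,\epsilon\}$ for all large $k$, and $\Delta_{k+1}\le\gamma_2\Delta_k$ infinitely often. Therefore, $\Delta_k$ eventually becomes at most $\epsilon$ and remains so. Thus, $\Delta_k\to0$, and $s_k\to0$ by (16).

For the second claim, take $k$ so large that $\|s_k\|\le1$. The first bound is trivial if $\mathrm{pred}_k>1$ and follows from (16) otherwise. The second is trivial if $\chi_k>1$. Otherwise, (19) gives $\|s_k\|^p\le C\chi_k^{1/\theta}$, and we raise this inequality to the power $\theta$.

For the third claim, the terms involving $\phi$ cancel in $\mathrm{ared}_k-\mathrm{pred}_k$. Integration along the step gives $|\mathrm{ared}_k-\mathrm{pred}_k|\le e_k\|s_k\|$, and so

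$$|\rho_k-1|\le\omega_k+e_k\|s_k\|/\mathrm{pred}_k\to0\qquad\text{along }\mathcal N.$$

A sufficiently late continuation iteration in $\mathcal N$ would therefore be successful. By (17), it would double $K_k=K_{k-1}=K$, which is impossible. □

We can now prove the main result.

**Theorem 1** *Let Assumptions 1–4 hold, along with Assumption 5 or, more generally, (19). If the Dennis–Moré condition (5) holds, then the following statements are true.*

1. *For all large $k$, iteration $k$ is regular, $x_{k+1}=x_k^+$ and $\|s_k\|<\Delta_k\le\Delta_{k+1}$.*
2. *The iterates converge Q-superlinearly to a stationary point $\bar x$. Moreover, $\|x_k-\bar x\|/\|s_k\|\to1$ and, for all large $k$,*
$$\|x_{k+1}-\bar x\|^{p-1}\le C\big(\tau(\|s_k\|)+e_k\big).\tag{20}$$
3. *If $e_k=O(\|s_k\|^\nu)$ and $\tau(r)=O(r^\nu)$ as $r\to0$ for some $\nu>p-1$, then*
$$\|x_{k+1}-\bar x\|=O\big(\|x_k-\bar x\|^{\nu/(p-1)}\big).$$

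*Proof* By the second part of Lemma 2 and (5),

$$e_k\|s_k\|/\mathrm{pred}_k\le Ce_k/\|s_k\|^{p-1}\to0.$$

The third part of that lemma shows that all late iterations are regular and satisfy $\rho_k\ge\eta_2$. The radii are then nondecreasing, while $s_k\to0$. This proves the first claim.

Let $k$ be large. Exit (E1) is excluded by the first claim, and (E3) is excluded because it would double $K_k$. Suppose the solver reports (E4). By (10) and (14),

$$\frac{\delta_k}{\|z_k-x_k^+\|}\ge\frac cK\frac{\delta_k}{\Psi(\delta_k)}=\frac cK\Phi^{-1}(\delta_k)\ge\frac cK\chi_k^+.$$

Since iteration $k$ is successful and iteration $k+1$ is regular, the test (15) fails. Therefore, $\chi_k^+\le(2K/c)\|w_k\|$. For the remaining exit (E2), we have $\chi_k^+\le\tau(\|s_k\|)$.

In either case, Proposition 1b gives $\chi_{k+1}\le\chi_k^++\|w_k\|$, and

$$\|w_k\|\le\|g_{k+1}-\nabla f(x_{k+1})\|+\|\nabla f(x_k^+)-\nabla f_k(x_k^+)\|\le e_{k+1}+e_k.$$

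Combining these estimates with Lemma 2, we obtain

$$\|s_{k+1}\|^{p-1}\le C\chi_{k+1}\qquad\text{and}\qquad\chi_{k+1}\le\tau(\|s_k\|)+C(e_k+e_{k+1}).\tag{21}$$

By (5), the term $e_{k+1}$ can be absorbed into $\|s_{k+1}\|^{p-1}$. Hence,

$$\|s_{k+1}\|^{p-1}\le C\big(\tau(\|s_k\|)+e_k\big)=o(\|s_k\|^{p-1}).\tag{22}$$

It follows that $\|s_{k+1}\|/\|s_k\|\to0$. The steps are therefore summable, $x_k$ converges to some $\bar x$, and $\sum_{j>k}\|s_j\|=o(\|s_k\|)$. Consequently, $\|x_k-\bar x\|/\|s_k\|\to1$. Now (22) gives (20), Q-superlinear convergence and the third claim.

Finally, $h_k\le\chi_k\to0$ by (21), and $g_k\to\nabla f(\bar x)$. Thus, $H(\bar x,\nabla f(\bar x))=0$. □

For $p=2$, we obtain the superlinear conclusion of [7] under either of two hypotheses, with no upper bound on $\|B_k\|$.

**Corollary 1** *Let Assumptions 1–4 hold with $p=2$, the models (11) and $g_k=\nabla f(x_k)$. Suppose that $x_k\to\bar x$, that $f$ is twice continuously differentiable near $\bar x$, and that (3) holds. If either $F$ has Łojasiewicz exponent $1/2$ at $\bar x$ or the first inequality in (2) holds, then the conclusions of Theorem 1 hold.*

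*Proof* Proposition 2 gives (19), so $s_k\to0$ by Lemma 2. The continuity of $\nabla^2f$ then gives

$$e_k\le\|(B_k-\nabla^2f(\bar x))s_k\|+o(\|s_k\|)=o(\|s_k\|).\qquad\square$$

*Remark 1 (Quadratic Rates)* The third part of Theorem 1 asks for a rate in (5), whereas [7, Th. 4(3)] is stated under (3) alone. Some rate is necessary. For $f(x)=x^2/2$, $\phi\equiv0$ and $B_k=1+1/(k+1)$, exact subproblem solves give $x_{k+1}=x_k/(k+2)$, which is not quadratic convergence.

### 4.1 Taylor Models

For Taylor models, (5) is immediate on regular iterations. The next proof shows that only finitely many other iterations occur.

**Theorem 2** *Let Assumptions 1–5 hold with $g_k=\nabla f(x_k)$, and let $\nu>p-1$ be an integer. Suppose $f$ is $\nu$ times continuously differentiable on $U$, and its $\nu$-th derivative is Lipschitz on a convex subset of $\operatorname{dom}\phi$ containing $x_k$ and $x_k^+$ for all large $k$. On regular iterations, let $f_k$ be the Taylor polynomial of $f$ at $x_k$ of degree $\nu$. Let $\tau(r)=\tau_0r^\nu$ for small $r$, where $\tau_0>0$. Then $x_k$ converges to a stationary point with Q-order at least $\nu/(p-1)$.*

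*Proof* Note that $\nu\ge2$. For a late regular iteration $k$ and $x$ in the given convex set, Taylor's theorem gives

$$\|\nabla f(x)-\nabla f_k(x)\|\le C\|x-x_k\|^\nu,\qquad\|\nabla^2f(x)-\nabla^2f_k(x)\|\le C\|x-x_k\|^{\nu-1}.\tag{23}$$

Let $k+1$ be a late continuation iteration, so that $k$ is regular. Write $r:=\|s_k\|$, $d:=\|s_{k+1}\|$ and $P:=\mathrm{pred}_{k+1}$. The map $\nabla f-\nabla f_{k+1}$ vanishes at $x_{k+1}$ and has derivative $\nabla^2f-\nabla^2f_k$. Hence, $e_{k+1}\le C(r+d)^{\nu-1}d$.

Lemma 2 gives $d^p\le CP$. Exit (E4) and (15) give

$$2P\ge\delta_k\ge\Phi(\tau(r))\ge(\tau_0r^\nu)^{p/(p-1)}.$$

Therefore,

$$\frac{e_{k+1}d}P\le C\big(r^{\nu-1}P^{-(p-2)/p}+d^{\nu+1-p}\big)\le C\big(r^{(\nu+1-p)/(p-1)}+d^{\nu+1-p}\big).$$

The right-hand side tends to zero because $s_k\to0$. By the third part of Lemma 2, there are only finitely many continuation iterations. Thus, (23) gives $e_k=O(\|s_k\|^\nu)$, and Theorem 1 applies. □

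### 4.2 Secant Models

We now take $p=2$ and the models (11) with $g_k=\nabla f(x_k)$. If iteration $k+1$ is a continuation iteration, then $B_{k+1}=B_k$. Otherwise, we apply the PSB update [20], whether or not $x_k^+$ was accepted:

$$B_{k+1}=B_k+\frac{r_k\otimes s_k+s_k\otimes r_k}{\|s_k\|^2}-\frac{\langle r_k,s_k\rangle}{\|s_k\|^4}\,s_k\otimes s_k.\tag{24}$$

Here, $r_k:=\nabla f(x_k^+)-\nabla f(x_k)-B_ks_k$ and $(r\otimes s)v:=\langle s,v\rangle r$. Each iteration requires one new gradient.

The proof below uses Powell's bound on $\|B_k\|$ by the accumulated step lengths [20,21] and the bounded deterioration technique of [9]. For the role of compact initial errors in Hilbert space, see [12].

**Theorem 3** *Let Assumptions 1–5 hold with $p=2$, and generate $B_k$ as above from any bounded self-adjoint $B_0$. Suppose $f$ is twice continuously differentiable on $U$, and $\nabla^2f$ is Lipschitz on a convex subset of $\operatorname{dom}\phi$ containing all $x_k$ and $x_k^+$.*

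1. *The operators $B_k$ are uniformly bounded, and $x_k$ converges to some $\bar x$.*
2. *If $B_0-\nabla^2f(\bar x)$ is compact, then $\bar x$ is stationary and the convergence is Q-superlinear.*
3. *If $B_0-\nabla^2f(\bar x)$ is Hilbert–Schmidt and $\tau(r)=O(r^2)$, then $\|x_k-\bar x\|\le(C/k)^{k/2}$ for all $k\ge1$.*

*Proof* Let $L_2$ be the Lipschitz modulus of $\nabla^2f$, and let $\mathcal N$ be the set of indices at which (24) is applied. For $k\in\mathcal N$, let $\Pi_k$ be the orthogonal projection onto $s_k^\perp$, and set $A_k:=\int_0^1\nabla^2f(x_k+ts_k)\,\mathrm dt$. Since $r_k=(A_k-B_k)s_k$, the update reads

$$B_{k+1}-A_k=\Pi_k(B_k-A_k)\Pi_k.\tag{25}$$

Both $\nabla^2f(x_k)$ and $\nabla^2f(x_k^+)$ lie within $\frac12L_2\|s_k\|$ of $A_k$. Set $\Pi_k:=I$ for $k\notin\mathcal N$, and let $M_k:=B_k-\nabla^2f(x_k)$. For every $k$, we then have

$$M_{k+1}=\Pi_kM_k\Pi_k+R_k\qquad\text{with}\qquad\|R_k\|\le L_2\|s_k\|.\tag{26}$$

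Since $\|\nabla^2f(x_k)\|\le L$, it follows that $b_k\le C(1+\sum_{i<k}\|s_i\|)$.

To prove the first claim, let $\mathcal S$ be the set of successful iterations and define $\Lambda_k:=1+\sum_{i<k,\,i\in\mathcal S}\|s_i\|$. The radius update gives $\Delta_{i+1}\le\Delta_i+\gamma_3\|s_i\|$ for $i\in\mathcal S$, and $\Delta_{i+1}\le\gamma_2\Delta_i$ otherwise. Summation yields

$$(1-\gamma_2)\sum_{i<k,\,i\notin\mathcal S}\Delta_i\le\Delta_0+\gamma_3\Lambda_k.$$

By (16), we conclude that $\sum_{i<k}\|s_i\|\le C\Lambda_k$ and $b_k\le C\Lambda_k$.

Next, (16) and the boundedness of $K_k$ imply

$$\chi_k\|s_k\|\le C\sqrt{b_k}\,\mathrm{pred}_k.\tag{27}$$

Indeed, if $\Delta_k\le\chi_k/b_k$, then $\chi_k\|s_k\|\le C\chi_k\Delta_k\le C\,\mathrm{pred}_k$. Otherwise, we multiply the bounds $\chi_k\le C\sqrt{b_k\mathrm{pred}_k}$ and $\|s_k\|\le C\sqrt{\mathrm{pred}_k}$.

For large $k\in\mathcal S$, we have $u_k>0$, and (12), (18) and (27) give

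$$\sqrt{\Lambda_{k+1}}-\sqrt{\Lambda_k}\le\frac{\|s_k\|}{2\sqrt{\Lambda_k}}\le C\frac{u_k-u_{k+1}}{\sqrt{u_k}}\le2C\big(\sqrt{u_k}-\sqrt{u_{k+1}}\big).$$

Neither $\Lambda_k$ nor $u_k$ changes on unsuccessful iterations, so this bound telescopes. Hence, $\Lambda_k$ is bounded and $\sum_k\|s_k\|<\infty$, which proves the first claim.

For the second claim, fix $\epsilon>0$. Each $B_k-\nabla^2f(\bar x)$ is compact, and $\nabla^2f(x_k)\to\nabla^2f(\bar x)$. We can therefore choose $k_0$ and a finite-rank operator $T_{k_0}$ such that

$$\|M_{k_0}-T_{k_0}\|+\sum_{k\ge k_0}\|R_k\|\le\epsilon.$$

Define $T_{k+1}:=\Pi_kT_k\Pi_k$. By (26), $\|M_k-T_k\|\le\epsilon$ for all $k\ge k_0$. For those $k$ that lie in $\mathcal N$, the Hilbert–Schmidt norms satisfy

$$\|T_{k+1}\|_{\rm HS}^2\le\|T_k\Pi_k\|_{\rm HS}^2=\|T_k\|_{\rm HS}^2-\|T_ks_k\|^2/\|s_k\|^2.\tag{28}$$

The successor of a continuation iteration is regular, so $\mathcal N$ is infinite and contains every continuation iteration. By (28), $\|T_ks_k\|/\|s_k\|\to0$ along $\mathcal N$. Since $\epsilon$ is arbitrary and $e_k\le\|M_ks_k\|+\frac12L_2\|s_k\|^2$, we obtain $e_k/\|s_k\|\to0$ along $\mathcal N$.

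The second and third parts of Lemma 2 now show that there are only finitely many continuation iterations. Thus, $\mathcal N$ contains all large $k$, condition (5) holds, and Theorem 1 applies.

For the third claim, define

$$\bar M_k:=B_k-\nabla^2f(\bar x),\qquad d_k:=\frac{\|\bar M_ks_k\|}{\|s_k\|},\qquad a_k:=L_2(\|x_k-\bar x\|+\|s_k\|).$$

The sequence $\{a_k\}$ is summable by the second claim, and $W_k:=A_k-\nabla^2f(\bar x)$ has norm at most $a_k$. For large $k$, (25) gives

$$\bar M_{k+1}=\Pi_k\bar M_k\Pi_k+W_k(I-\Pi_k)+(I-\Pi_k)W_k\Pi_k.$$

The last two terms have rank at most one. As in (28),

$$\|\bar M_{k+1}\|_{\rm HS}\le\big(\|\bar M_k\|_{\rm HS}^2-d_k^2\big)^{1/2}+2a_k.$$

These norms are therefore bounded. Squaring and summing shows that $\sum_kd_k^2<\infty$.

Since $e_k\le(d_k+a_k)\|s_k\|$, inequality (22) shows that the ratios $\|s_{k+1}\|/\|s_k\|$ are square summable. If $S$ is the sum of their squares, the arithmetic–geometric mean inequality gives $\|s_k\|\le\|s_0\|(S/k)^{k/2}$. The claim follows because $\|x_k-\bar x\|/\|s_k\|\to1$. □

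## 5 Trust-Region Subproblem Solver

We satisfy Assumption 4 by changing the stopping rules of the spectral proximal gradient solver [7, Alg. 3]. We fix $0<t_{\min}\le1\le t_{\max}$ and denote the inner iterates by $y_\ell$, with $\chi_{k,\ell}:=\chi(y_\ell,\nabla f_k(y_\ell))$. The solver does not evaluate $f$ or its derivatives.

---

**Algorithm 2** Truncated Proximal Gradient Subproblem Solver

**Require:** $y_0=x_k$, the model $f_k$, the radius $\Delta_k$ and the estimate $K_k$.

For $\ell=0,1,2,\ldots$:

1. Choose $\lambda\in[t_{\min},t_{\max}]$, for example the safeguarded spectral step length. Set
$$v:=\mathrm{Prox}_{\lambda\phi}(y_\ell-\lambda\nabla f_k(y_\ell))-y_\ell,\qquad Q_\ell:=Q(y_\ell,\nabla f_k(y_\ell);y_\ell+v).$$
2. Let $\alpha_{\max}$ be the largest $\alpha\in(0,1]$ with $\|y_\ell+\alpha v-x_k\|\le\Delta_k$.
3. Set $y_{\ell+1}:=y_\ell+\alpha v$, where $\alpha$ satisfies
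$$\min\left\{\alpha_{\max},\frac1{2t_{\max}b_k}\right\}\le\alpha\le\alpha_{\max},\qquad m_k(y_\ell+\alpha v)-m_k(y_\ell)\le\tfrac12\alpha Q_\ell.\tag{29}$$
4. If $\|y_{\ell+1}-x_k\|=\Delta_k$, return $x_k^+:=y_{\ell+1}$ with exit (E1).
5. If $\chi_{k,\ell+1}\le\tau(\|y_{\ell+1}-x_k\|)$, return $x_k^+:=y_{\ell+1}$ with exit (E2).
6. Let $j\in\{0,\ldots,\ell\}$ maximize $m_k(y_j)-K_k\Phi(\chi_{k,j})$. If $m_k(y_{\ell+1})$ is strictly below this maximum, then:
   - if $j=0$, return $x_k^+:=y_{\ell+1}$ with exit (E3);
   - if $j\ge1$, return $x_k^+:=y_j$ and $z_k:=y_{\ell+1}$ with exit (E4).

---

Line 6 requires only a running maximum and one stored iterate. To see that (29) can be met, note that convexity and Proposition 1d give, for $0<\alpha\le\alpha_{\max}$,

$$m_k(y_\ell+\alpha v)-m_k(y_\ell)\le\alpha Q_\ell+\tfrac12\alpha^2b_k\|v\|^2\le\alpha Q_\ell\big(1-\tfrac12\alpha t_{\max}b_k\big).$$

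Hence, repeated halving from $\alpha_{\max}$ finds a valid step without knowledge of $b_k$.

For the models (11), the closed-form step of [7, Alg. 3] also satisfies (29). That step is $\alpha_{\max}$ if $\langle B_kv,v\rangle\le0$, and $\min\{\alpha_{\max},-Q_\ell/\langle B_kv,v\rangle\}$ otherwise.

The main estimate in the next proof is the length argument of Łojasiewicz, in the discrete form of [1]. Line 6 makes it applicable even if the model satisfies no Łojasiewicz inequality.

**Proposition 3** *Let Assumption 1 hold and $h_k>0$. For every model $f_k$ and every $K_k\ge1$, Algorithm 2 terminates after finitely many iterations and satisfies Assumption 4 with*

$$c=\frac{t_{\min}}{8(p+3)t_{\max}}.$$

*Proof* Set $a:=t_{\min}/(8t_{\max})$ and $D_\ell:=m_k(y_\ell)-m_k(y_{\ell+1})$. Parts c and d of Proposition 1 give

$$-Q_\ell\ge\|v\|^2/t_{\max}\qquad\text{and}\qquad-Q_\ell\ge\tfrac12t_{\min}\chi_{k,\ell}^2.$$

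Every step starts with $\chi_{k,\ell}>0$, so $D_\ell>0$. We combine (29) with the first of these bounds and with their geometric mean to obtain

$$D_\ell\ge a\|y_{\ell+1}-y_\ell\|^2\qquad\text{and}\qquad D_\ell\ge a\chi_{k,\ell}\|y_{\ell+1}-y_\ell\|.\tag{30}$$

If $y_{\ell+1}$ lies in the interior of the trust region, then $\alpha\ge1/(2t_{\max}b_k)$, and so

$$D_\ell\ge a\chi_{k,\ell}^2/b_k.\tag{31}$$

Suppose the algorithm does not terminate. Line 6 gives $\sum_\ell D_\ell\le K_k\Phi(\chi_k)$, so $\chi_{k,\ell}\to0$ by (31). On the other hand, $m_k$ is lower semicontinuous and $m_k(y_\ell)\le m_k(y_1)<m_k(x_k)$ for $\ell\ge1$. These iterates therefore stay at distance at least some $r>0$ from $x_k$. Line 5 then gives $\chi_{k,\ell}>\tau(r)>0$, a contradiction.

The returned point has index at least one. Hence, (30) and (31) yield

$$\mathrm{pred}_k\ge D_0\ge a\chi_k\min\{\chi_k/b_k,\Delta_k\}.$$

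It remains to prove the length bounds. Let $y_i$ and $y_n$ be generated iterates with $i<n$, and set $G_\ell:=m_k(y_\ell)-m_k(y_{n-1})$. The algorithm did not stop at $y_{n-1}$, so

$$0<G_\ell\le K_k\Phi(\chi_{k,\ell})\qquad\text{for }i\le\ell\le n-2.$$

By (10), $\chi_{k,\ell}\ge\Phi^{-1}(G_\ell)/K_k$. For these indices, (30) implies

$$\|y_{\ell+1}-y_\ell\|\le\frac{K_k}a\,\frac{G_\ell-G_{\ell+1}}{\Phi^{-1}(G_\ell)}\le\frac{K_k}a\int_{G_{\ell+1}}^{G_\ell}\big(u^{-1/2}+u^{-\theta}\big)\,\mathrm du.$$

The sum of these bounds is at most $(p+2)K_k\Psi(G_i)/a$. The last step has length at most $\sqrt{D_{n-1}/a}\le\Psi(D_{n-1})/a$. Consequently,

$$\|y_n-y_i\|\le\frac{(p+3)K_k}a\,\Psi\big(m_k(y_i)-m_k(y_n)\big).$$

Applying this to the pairs $(x_k,x_k^+)$ and $(x_k^+,z_k)$ gives the length bounds in (13) and (14).

The remaining exit conditions hold by construction. In particular, the point $y_j$ returned with (E4) previously failed the test in line 5. □

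## 6 Examples

All function values and gradients in this section are exact.

**Sharpness of the Threshold and the Order.** Let $X=\mathbb R$, $f\equiv0$ and $\phi(x)=|x|^p/p$. Then $F=|F'|^{1/\theta}/p$, so (8) holds at the minimizer. Fix $\nu\ge p-1$, $x_0\in(0,1]$ and $\Delta_0\ge1$. We use the models (11) with $B_k=x_k^{\nu-1}$ and minimize them exactly. The trial iterate is the point $y\in(0,x_k)$ that solves

$$y^{p-1}=x_k^{\nu-1}(x_k-y).$$

Since $m_k'(t)\ge(t-y)^{p-1}$ for $t\ge y$, we have $\mathrm{pred}_k\ge|s_k|^p/p$. The exact minimizer also decreases the model at least as much as Algorithm 2. Hence, Assumption 4 holds with exit (E2). Moreover, $\mathrm{ared}_k\ge\mathrm{pred}_k$, so all steps are accepted and the radius never decreases.

The ratio $t_k:=x_{k+1}/x_k$ solves

$$t_k^{p-1}=x_k^{\nu-p+1}(1-t_k).$$

Thus, $t_k\le t_*$, where $t_*\in(0,1)$ solves $t_*^{p-1}=1-t_*$. It follows that $x_k\to0$ and $e_k=x_k^{\nu-1}|s_k|=O(|s_k|^\nu)$.

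- If $\nu=p-1$, then $t_k=t_*$ and the convergence is only linear. The $o$ in (5) therefore cannot be replaced by $O$ for any $p\ge2$.
- If $\nu>p-1$, then $x_{k+1}/x_k^{\nu/(p-1)}\to1$. The order in Theorem 1 therefore cannot be increased.

**Failure of the Unmodified Method.** Let $X=\mathbb R^2$, $f(u,v)=v^2/2$ and $\phi\equiv0$, so that (8) holds globally with $p=2$. Consider [7, Alg. 1] with any solver that satisfies [7, Assumption 4]. Let its relative tolerances $\tau_k\in[0,1]$ tend to zero, with $\sup_k\tau_k$ sufficiently small.

Fix $\sigma\in(0,1-\eta_2)$, set $\beta_k:=\max\{\sqrt{\tau_k},1/(k+1)\}$, and choose

$$B_k=\begin{pmatrix}(1+1/\sigma)\beta_k^2&\beta_k\\ \beta_k&1\end{pmatrix},\qquad B_k^{-1}=\begin{pmatrix}\sigma/\beta_k^2&-\sigma/\beta_k\\ -\sigma/\beta_k&1+\sigma\end{pmatrix}.$$

Every $B_k$ is positive definite, and $B_k\to\nabla^2f$ in norm. In particular, (3) holds.

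Let $v_k$ be the second component of $x_k$. When the Newton point lies in the trust region, [7, Assumption 4] forces $s_k=B_k^{-1}(r-g_k)$ with $\|r\|\le\tau_k|v_k|$. Using $\|B_k^{-1}\|\le3/\beta_k^2$, we find that every such step, including the Newton step, satisfies

$$|v_k^++\sigma v_k|\le3\sqrt{\tau_k}\,|v_k|,\qquad\big|2\,\mathrm{pred}_k-(1+\sigma)v_k^2\big|\le3\tau_kv_k^2,\qquad\|s_k\|\le(k+6)|v_k|.$$

Hence, $\rho_k=1-\sigma+O(\sqrt{\tau_k})\ge\eta_2$ and

$$\tfrac\sigma2|v_k|\le|v_{k+1}|\le\tfrac{1+\sigma}2|v_k|.$$

If $|v_0|>0$ is small enough, induction shows that the Newton point always lies in the trust region. The steps are summable, so $x_k$ converges to a global minimizer $\bar x$. However,

$$\|x_k-\bar x\|\ge|v_k|\ge(\sigma/2)^k|v_0|,$$

so the convergence is not even R-superlinear. Thus, Corollary 1 is false for the unmodified method.

**Sparse Logistic Regression.** Let $X=\mathbb R^n$, $\phi=\lambda\|\cdot\|_1$ with $\lambda>0$, and

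$$f(x)=\frac1N\sum_{i=1}^N\log\big(1+\exp(-\langle a_i,x\rangle)\big),$$

where the vectors $a_i$ incorporate the labels. By [15, Sect. 5], a function $l(Ax)+\phi(x)$ that attains its minimum has Łojasiewicz exponent $1/2$ if $\phi$ is proper, closed and polyhedral, and $l$ is twice continuously differentiable and strongly convex on compact convex sets. These conditions hold here.

Moreover, $F$ is coercive, and $\nabla f$ and $\nabla^2f$ are globally Lipschitz. Proposition 2 therefore gives Assumption 5 with $p=2$.

Take $\tau(r)=r^2$. For every data set and every starting point, Algorithms 1 and 2 either stop at a minimizer or converge to one. The convergence is Q-quadratic with exact Hessians, and Q-superlinear with PSB updates from any symmetric $B_0$. No rank, uniqueness or strict complementarity condition is needed.

## 7 Conclusion

We have shown that a safeguarded form of the trust-region method in [7] is Q-superlinear under the Dennis–Moré condition (5) and a Łojasiewicz inequality with any known exponent in $[1/2,1)$. The accuracy threshold and the resulting order are sharp. With Lipschitz derivatives, the condition holds for Taylor models of degree greater than $p-1$ and, at exponent $1/2$, for PSB models with compact initial error. We have not tested the method numerically. Estimating the exponent during the iteration, and finding secant updates that satisfy (5) for $p>2$, remain for future work.
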